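# One-Way Trading with Many Demand Charges: Competitive Ratios from the Shannon Capacity of a Tariff

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *multi-charge one-way trading* (MC-OWT), in which a player buys one unit online at time-varying prices and pays several demand charges, each set by a weighted peak of its purchases. The model covers monthly billing, time-of-use demand charges, and ratchet clauses. For one charge, Bibbens et al. showed that the optimal competitive ratio is $\Theta(\sqrt\kappa)$, where $\kappa$ is the highest price divided by the lowest possible cost. We ask which property of a tariff governs the ratio when there are several charges.

View the tariff as a channel that takes a purchase plan and outputs the charge receiving a random dollar of the demand bill, and let $D$ be its Shannon capacity. We obtain competitive ratio $O(1+\sqrt{\kappa(1+D)})$ for every tariff. For each tariff that repeats daily, we prove a matching lower bound over long horizons with price floor zero. The leading term $\sqrt{\kappa D/2}$ is sharp as $D$ grows. We also show that $m$ monthly charges have optimal ratio asymptotic to $\sqrt{\kappa\ln m/2}$, and that a permanent ratchet lowers this to $\sqrt{\kappa\ln\ln m/2}$. The same capacity governs the consistency-robustness trade-off under decision advice.

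## 1 Introduction

In one-way trading, a player must acquire one unit of an asset while prices are revealed one at a time [5]. Bibbens, Lechowicz, Christianson, Sun, and Hajiesmaili [2] recently added a demand charge, giving the objective $\sum_t p_tx_t+C\max_t x_t$. For $T$ prices in $[L,U]$ and $\kappa=U/(L+C/T)$, they showed that the optimal competitive ratio is $\Theta(\sqrt\kappa)$. This paper considers the objective
$$\sum_{t=1}^T p_tx_t+\sum_{j=1}^m\max_{t}c_{jt}x_t ,$$
in which a known nonnegative matrix $c$ describes $m$ demand charges.

Electricity tariffs commonly have this form. A demand charge resets every month, so a job with a yearly deadline faces twelve of them. Time-of-use tariffs bill separate peaks for different parts of the day [11]. A *ratchet* clause bills each month for at least a fixed fraction of earlier months' peaks.

Several charges create a new difficulty. Paying for a peak entitles the player to keep buying at that rate, but only in the slots that the charge covers. The player must therefore guess which peaks will be worth paying for. Counting the charges does not measure how hard this guess is, because charges may overlap almost completely. This leads to our first question:

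> *Which property of a tariff determines how well one can buy against it online?*

Forecasts might seem to remove the guess, since they can recommend a purchase plan. Our second question is:

> *Can untrusted decision advice eliminate the loss caused by a complicated tariff?*

### 1.1 Contributions

Each purchase plan divides its demand bill among the $m$ charges, and so defines a probability distribution on them. The *capacity* $D\in[0,\ln m]$ of the tariff is the Kullback–Leibler radius of these distributions. Throughout, write
$$\Gamma(d)=d+\ln(d+2)+2,\qquad \Lambda(d)=\max\{1,\ d-2\ln(d+2)-2\}.$$

**Competitive results.** We present Peak-Aware Reinvestment of Savings (PARS). Its ratio on any tariff is at most $\sqrt{\Gamma(D)\kappa/2}$ plus explicit lower-order terms (Theorem 3.1). For every tariff that repeats daily, with $L=0$, the optimal ratio $\mathrm{CR}$ satisfies
$$\Lambda(D)-o(1)\ \le\ \frac{2\,\mathrm{CR}^2}{\kappa}\ \le\ \Gamma(D)+o(1)$$
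as the number of days grows (Theorem 4.1). The lower bound holds for each such tariff individually. The limiting bounds on $\mathrm{CR}$ differ by a factor of at most $2\sqrt3$, and this factor tends to $1$ as $D\to\infty$.

**Learning-augmented results.** Advice does not remove the capacity. On the same tariffs, for $1\ll\epsilon\ll\sqrt\kappa$, the best robustness $\gamma$ of a $(1+\epsilon)$-consistent algorithm satisfies $2(1+\epsilon)\gamma/\kappa=D\pm O(\log(D+2))$ (Theorems 5.1 and 5.2).

**Technical insights.** PARS begins with a small allowance for each charge, in proportion to a prior. When it buys below its limit price, it spends the savings on higher peaks. The logarithmic growth of these peaks is a dual certificate, and its quality is the divergence of the optimal plan's bill from the prior. The lower bound reverses this argument. The peaks that any algorithm has paid for define a prior, and some plan is at divergence at least $D$ from it. The adversary repeatedly offers the slot of that plan for which the algorithm is least prepared.

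**Case study.** Section 6 derives tight bounds for monthly resets and for ratchets of every look-back length. A permanent ratchet raises bills, yet it reduces the capacity from $\ln m$ to $\ln\ln m+O(1)$.

### 1.2 Related Work

**Online search and peak charges.** The closest work is [2], which treats one charge. We borrow its use of a dual certificate to pay for compulsory purchases. Limit prices that depend on the amount already bought are standard in online search and knapsack [5, 8, 13]. Peak-aware dispatch [14] and peak-minimizing charging [15] concern demand that arrives online. We know of no earlier competitive analysis of one-way trading with several demand charges.

**Online commitment, packing, and covering.** A logarithmic loss from committing to one of $m$ options goes back to Awerbuch, Azar, Fiat, and Leighton [1]. The $\ln m$ for independent months is an instance of that phenomenon. Kesselheim et al. [7] use related activation rules for budgeted packing with nested norms. Nagarajan and Shen [10] treat covering with sums of $\ell_q$ norms. These guarantees are stated in terms of size parameters and are tight, where known, on worst-case families. Our parameter is tight for each daily tariff.

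**Multiplicative updates and information theory.** Bounding a dual solution by the logarithmic growth of primal variables is the method of Buchbinder and Naor [3]. Bounds in terms of divergence from a prior are familiar from multiplicative weights [6]. That the Kullback–Leibler radius equals channel capacity is the redundancy-capacity theorem [4, Chapter 13], which we use only for interpretation. The prior in Lemma 2.2 is Shtarkov's normalized maximum likelihood distribution [12].

**Learning-augmented algorithms.** We use consistency and robustness [9] with the decision advice of [2]. Following advice until a cost budget is exhausted is also taken from [2].

## 2 Problem and Preliminaries

### 2.1 Problem Formulation

There are $T$ time slots and $m$ charges. A *tariff* is a known matrix $c\in\mathbb R_{\ge0}^{m\times T}$ with no zero row or column. For a plan $x\in\mathbb R_{\ge0}^T$, define
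$$Y_j(x)=\max_t c_{jt}x_t,\qquad N(x)=\sum_jY_j(x),\qquad \mathrm{Cost}(x)=\sum_tp_tx_t+N(x).$$
A plan is *feasible* if $\sum_tx_t\ge1$. In slot $t$, the player sees $p_t\in[L,U]$ and irrevocably chooses $x_t$. The bounds $0\le L\le U$ are known. An algorithm is $\alpha$-competitive if its plan is always feasible and costs at most $\alpha\,\mathrm{OPT}$, where $\mathrm{OPT}$ is the offline minimum cost.

The cost is monotone, subadditive, and positively homogeneous, hence convex. As in [2, 5], replacing random purchases by their expectations does not increase expected cost. Our lower bounds therefore extend to randomized algorithms.

Let
$$\nu=\min\Big\{N(x):x\ge0,\ \sum_tx_t=1\Big\},\qquad \delta=L+\nu,\qquad \kappa=U/\delta .$$
Every feasible plan costs at least $\delta$. For a single uniform charge $C$, we have $\nu=C/T$, so $\kappa$ agrees with [2].

### 2.2 Preliminaries & Assumptions

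**Definition 2.1.** The *profile* of a nonzero plan $x$ is the probability vector $y(x)=Y(x)/N(x)$. For a distribution $\pi$ on the charges, let
$$R(\pi)=\sup_{x\ne0}\mathrm{KL}(y(x)\,\|\,\pi),\qquad \mathrm{KL}(y\,\|\,\pi)=\sum_jy_j\ln\frac{y_j}{\pi_j}.$$
The *capacity* of the tariff is $D=\min_\pi R(\pi)$.

Terms with $y_j=0$ are omitted from all such sums. The profiles form a compact set. The value $R(\pi)$ is finite exactly when $\pi$ is strictly positive, and the supremum is then attained. The following prior is easy to compute.

**Lemma 2.2.** *Let $\omega_j=\max_t\,(c_{jt}/\sum_ic_{it})$ and $S=\sum_j\omega_j$. Then $D\le R(\omega/S)\le\ln S\le\ln m$.*

*Proof.* If $Y_j(x)=c_{jt}x_t>0$, then $N(x)\ge x_t\sum_ic_{it}$. Hence $y_j(x)\le\omega_j\le1$, and every likelihood ratio $y_j(x)/(\omega_j/S)$ is at most $S$. ∎

Our upper bounds need no further assumptions. For lower bounds, we let the horizon grow while the structure of the tariff stays fixed.

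A *calendar* is a tariff $c^\circ$ whose columns are divided into consecutive blocks, called *day patterns*. The tariff $c^{(n)}$ repeats the first pattern $n$ times, then the second pattern $n$ times, and so on. Each repetition is a *day*, and the $n$ days of one pattern form a *season*. A charge may apply in several seasons. A tariff that repeats daily has one season.

The peaks of a plan for $c^{(n)}$ depend only on its largest purchase among the $n$ copies of each column. Thus $c^{(n)}$ and $c^\circ$ have the same profiles and capacity. Also $\nu=\nu^\circ/n$, where $\nu^\circ$ is the value for $c^\circ$.

The *local capacity* $D_{\rm loc}$ is defined like $D$, using only plans supported on a single day pattern. Always $D_{\rm loc}\le D$, with equality when there is one season.

**Assumption 1 (for lower bounds).** The calendar and $U>0$ are fixed, $L=0$, and $\nu^\circ$ is attained by a plan supported on the last day pattern.

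The last condition is automatic for one season. Under this assumption, $\kappa=Un/\nu^\circ$.

## 3 Competitive Algorithms for MC-OWT

In this section, we present PARS and bound its competitive ratio on an arbitrary tariff.

### 3.1 Designing Peak-Aware Reinvestment of Savings

The algorithm of [2] buys $(\Phi-p_t)_+/C$ for a water level $\Phi$. A single free slot makes it pay for a peak of cost $\Phi$. With monthly charges, this can happen again in every month. PARS instead starts with small peaks and raises them only when cheap purchases pay for the increase.

Fix a positive prior $\pi$ and a number $d\ge R(\pi)$. An optimal prior permits $d=D$. The other parameters are a level $\Phi>0$, an offset $\eta\ge0$, and a fallback budget $\sigma\ge\nu$. Put
$$\Gamma=\Gamma(d),\qquad G=\frac{d+1}{d+2}\,\Gamma,\qquad P(r)=G\Phi\,(r+\eta),\qquad Q=\int_0^1P,\qquad b=\frac{Q}{d+1}.$$
Here $P(r)$ is the limit price when $r$ remains to be bought. Since $2\le\Gamma\le2(d+2)$, we have
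$$G\ge\max\{1,\ d+\ln(d+2)\},\qquad b+Q=(d+2)b=\Gamma\Phi\big(\tfrac12+\eta\big).\tag{1}$$

To handle the deadline, let $\tau$ be the last slot for which some plan $f$ supported on $\{\tau,\dots,T\}$ has $\sum_tf_t=1$ and $N(f)\le\sigma$. Fix such an $f$. The maximality of $\tau$ implies that every plan $z$ satisfies
$$\sum_{t>\tau}z_t\le N(z)/\sigma.\tag{2}$$

**Algorithm 1 (PARS).**

1. Set $r\gets1$, and set the allowance $B_j\gets b\pi_j$ for each charge $j$.
2. In each slot $t\le\tau$, buy the largest amount $u_t\in[0,r]$ satisfying
$$p_tu_t+\sum_j(c_{jt}u_t-B_j)_+\le\int_{r-u_t}^rP(s)\,ds.\tag{3}$$
Then set $B_j\gets\max\{B_j,c_{jt}u_t\}$ for each $j$, and $r\gets r-u_t$.
3. Let $r_\tau$ be the final value of $r$. In each slot $t\ge\tau$, additionally buy $r_\tau f_t$.

Set $u_t=0$ for $t>\tau$. The resulting plan $u+r_\tau f$ is feasible. Finding $\tau$ and $f$ requires linear programming, and (3) is a piecewise quadratic inequality in one variable.

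### 3.2 Competitive Analysis

**Theorem 3.1.** *Let $\alpha=\sqrt{\Gamma\kappa/2}$ and suppose $\kappa\ge8\Gamma$. With $\Phi=U/\alpha$, $\eta=\Gamma/\alpha$, and $\sigma=U/\sqrt\alpha$, PARS has competitive ratio at most*
$$\alpha+3\sqrt\alpha+2\Gamma .$$

If $\kappa<8\Gamma$, a fixed plan attaining $\nu$ has ratio at most $\kappa+1\le4\alpha+1$. So every tariff admits ratio $O(1+\sqrt{\kappa(1+D)})$.

The proof uses two lemmas, valid for all admissible $\Phi,\eta,\sigma$. Write $B_{j,t}$ and $r_t$ for the values after slot $t$.

**Lemma 3.2.** *$\mathrm{Cost}(u)\le\Gamma\Phi(\frac12+\eta)$ and $\sum_jB_{j,\tau}\le(d+2)b$.*

*Proof.* Summing (3) gives $\sum_tp_tu_t+\sum_jB_{j,\tau}\le b+Q$. Now use $Y_j(u)\le B_{j,\tau}$ and (1). ∎

**Lemma 3.3.** *If $r_\tau>0$, then*
$$r_\tau+\eta\le\Big(\frac1\Phi+\frac{1+\eta}\sigma\Big)\mathrm{OPT}.$$

*Proof.* We first show that every $t\le\tau$ satisfies
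$$P(r_\tau)-p_t\le\sum_jc_{jt}\ln\frac{B_{j,t}}{B_{j,t-1}}.\tag{4}$$
The right side is nonnegative, so assume $p_t<P(r_\tau)$. All allowances are positive, so sufficiently small purchases satisfy (3), and $u_t>0$. Also $u_t<r_{t-1}$, because $r_\tau>0$. By maximality, (3) holds with equality. Since $P$ is increasing,
$$P(r_\tau)-p_t\le\sum_j\frac{B_{j,t}-B_{j,t-1}}{u_t}.$$
Each allowance that increased satisfies $B_{j,t}=c_{jt}u_t$. Its term therefore equals $c_{jt}(1-B_{j,t-1}/B_{j,t})$, and $1-1/v\le\ln v$ gives (4).

Let $z$ be an optimal plan and $y$ its profile. Multiply (4) by $z_t$, use $c_{jt}z_t\le N(z)y_j$, and sum over $t\le\tau$:
$$P(r_\tau)\sum_{t\le\tau}z_t\le\sum_tp_tz_t+N(z)\sum_jy_j\ln\frac{B_{j,\tau}}{b\pi_j}.$$
By Jensen's inequality and Lemma 3.2,
$$\sum_jy_j\ln\frac{B_{j,\tau}}{b\pi_j}=\mathrm{KL}(y\,\|\,\pi)+\sum_jy_j\ln\frac{B_{j,\tau}}{by_j}\le d+\ln(d+2).$$
By (1), it follows that $P(r_\tau)\sum_{t\le\tau}z_t\le G\cdot\mathrm{OPT}$. Equivalently,
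$$(r_\tau+\eta)\sum_{t\le\tau}z_t\le \mathrm{OPT}/\Phi.$$
By (2), $(r_\tau+\eta)\sum_{t>\tau}z_t\le(1+\eta)\mathrm{OPT}/\sigma$. Add these two bounds and use $\sum_tz_t\ge1$. ∎

*Proof of Theorem 3.1.* The hypothesis gives $2\Gamma\le\alpha\le\kappa/4$. Hence $\eta\le\frac12$ and $\sigma\ge U/\kappa\ge\nu$. Note also that $\Gamma\Phi=\eta U=2\alpha\delta$.

*No compulsory trade.* If $r_\tau=0$, Lemma 3.2 bounds the cost by $2\alpha\delta(\frac12+\eta)\le(\alpha+2\Gamma)\mathrm{OPT}$.

*Compulsory trade.* If $r_\tau>0$, the cost is at most $\eta U+r_\tau(U+\sigma)\le(r_\tau+\eta)(U+\sigma)$. By Lemma 3.3, the ratio is at most
$$\big(1+\alpha^{-1/2}\big)\big(\alpha+\tfrac32\sqrt\alpha\big)=\alpha+\tfrac52\sqrt\alpha+\tfrac32 .$$
Both cases give the stated bound. ∎

## 4 A Fundamental Limit

We now show that no algorithm avoids the capacity. Let $\mathrm{CR}_n$ be the infimum of the competitive ratios achievable on $c^{(n)}$.

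**Theorem 4.1.** *Under Assumption 1,*
$$\Lambda(D_{\rm loc})\le\liminf_{n\to\infty}\frac{2\,\mathrm{CR}_n^2}{\kappa}\le\limsup_{n\to\infty}\frac{2\,\mathrm{CR}_n^2}{\kappa}\le\Gamma(D).$$

We have $\Gamma(d)\le12\Lambda(d)$ for all $d\ge0$, as one checks separately for $d\le7.5$ and $d\ge7.5$. This gives the factor $2\sqrt3$ stated in the introduction.

A competitive algorithm must spend little in case prices later fall, and must buy enough in case they later rise. We isolate these two requirements.

Given $n'<n$, call a day *early* if it precedes the last season or is among that season's first $n'$ days. Let $E$ be the cost of the algorithm's purchases so far, including peaks. Let $r\in[0,1]$ be its unmet demand. The algorithm is *$(Z,\Phi)$-safe* if, on every price history, the following hold at the end of every early day:

- **(S1)** $E\le Z$.
- **(S2)** $r\le\mathrm{Cost}(z)/\Phi$ for every feasible plan $z$ supported on past slots.

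**Lemma 4.2.** *Under Assumption 1, let $n\to\infty$ through any infinite set. Suppose $\Phi_n\to0$ and $n\Phi_n\to\infty$, and put $n'=\lceil\sqrt{n/\Phi_n}\,\rceil$. If $c^{(n)}$ admits a $(Z_n,\Phi_n)$-safe algorithm for each such $n$, then*
$$\liminf\ 2Z_n/\Phi_n\ge\Lambda(D_{\rm loc}).$$

*Proof.* We have $n'=o(n)$ and $n'\Phi_n\to\infty$. Divide all prices, tariff entries, and $Z_n$ by $\Phi_n$, so that $\Phi=1$. Let $c_{\min}$ and $c_{\max}$ be the smallest positive and the largest rescaled tariff entries. Then
$$U\to\infty,\qquad c_{\min}\to\infty,\qquad c_{\max}=o(n').$$

**Step 1: descending prices.** This step is the classical one-way trading argument. Fix an integer $J$. Open with $J$ blocks of $\lfloor n'/J\rfloor$ days, priced $J/J,(J-1)/J,\dots,1/J$.

Spreading one unit over the block priced $i/J$ costs $i/J+o(1)$. By (S2), the algorithm therefore buys at least $1-i/J-o(1)$ at prices at least $i/J$. Hence
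$$Z\ge\frac1J\sum_{i=1}^J\Big(1-\frac iJ\Big)-o(1)=\frac{J-1}{2J}-o(1).$$
Since $J$ is arbitrary, $\liminf2Z\ge1$.

**Step 2: the adversary.** Write $d=D_{\rm loc}$. It remains to treat $\Lambda(d)>1$. Put
$$k=\frac{\Lambda(d)+1}2>1,\qquad \zeta=\frac1{6m},\qquad I=\Big\lceil\frac{3k^2c_{\max}}\zeta\Big\rceil,$$
so that $2k+1=d-2\ln(d+2)$. Take $n$ large enough that
$$2k^2\Big(\frac1{c_{\min}}+\frac1U\Big)\le\zeta,\qquad \Big(\frac k\zeta+1\Big)I\le n'<n.\tag{5}$$
We assume $Z\le\Lambda(d)/2=k-\frac12$ and derive a contradiction.

Let $B_j$ now denote the value of $Y_j$ on the algorithm's purchases so far, and define the potential
$$\Psi=E+kr^2 .$$
Initially $\Psi=k$, and $\Psi<2k$ on early days. A purchase at price $U$ cannot decrease $\Psi$, because (5) gives $U\ge2k$.

Call a nonzero plan on a single day pattern *exposed* if its profile $y$ satisfies
$$\sum_jy_j\ln\frac{ky_j}{B_j+3\zeta}\ge d.\tag{6}$$
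In each season, the adversary runs consecutive *phases* for as long as that season's pattern has an exposed plan. When none remains, it posts price $U$ until the season ends. In the last season it stops instead.

A phase starts by fixing an exposed plan $z$, scaled so that $N(z)=1$ and hence $Y(z)=y$. Number the days of the phase $1,2,\dots$. A subscript $i$ denotes a value at the end of day $i$, and subscript $0$ denotes the start of the phase. Define
$$\ell_i=\min_{j:\,y_j>0}\frac{B_{j,i}+\zeta}{y_j}.$$
On day $i$, the adversary chooses a charge $j$ attaining $\ell_{i-1}$ and a slot $t$ of the pattern with $c_{jt}z_t=y_j$. It gives that slot price $0$ and all other slots price $U$. Write $a_i=z_t$. The phase ends on the first day with $\Psi_i\ge\Psi_0+\zeta$.

**Step 3: phases end quickly.** Consider a phase that starts with $\Psi_0\ge k$ and with at least $I$ early days left in its season. We show that it ends within $I$ days. Below, $i\le I$ ranges over days of the phase.

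By (S1), $2kr_0^2\ge1$. Define
$$g=2kr_0\ge1,\qquad s_i=\sum_{h\le i}a_h,\qquad v_i=2\zeta+g\sum_{h\le i}a_h\ell_{h-1}.$$
We have $\ell_{i-1}\le\sum_j(B_{j,i-1}+\zeta)\le k$, so the chosen charge has $y_j\ge\zeta/k$. Thus
$$\frac{\zeta}{kc_{\max}}\le a_i\le\frac1{c_{\min}}.\tag{7}$$

Buying $a_h$ in the free slot of each day $h\le i$ obtains $s_i$ units at cost at most $1$. Scaling this plan to one unit and applying (S2) gives
$$r_is_i\le1.\tag{8}$$

Next we bound the algorithm's purchases. In the free slot of day $i$, it buys at most
$$\frac{B_{j,i}}{c_{jt}}\le a_i\ell_{i-1}+\frac{B_{j,i}-B_{j,i-1}}{c_{\min}}.$$
By (S1), its peaks grow by at most $k$ in total, and it buys at most $k/U$ at price $U$. Summing over days and using (5) and $g\le 2k$ gives
$$g(r_0-r_i)\le v_i-\zeta.\tag{9}$$

Put $\beta_j=B_{j,0}+\zeta$, and let $\lambda_i$ be the unique solution of
$$\sum_j(\lambda_iy_j-\beta_j)_+=v_i .$$
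The sequence $\lambda_i$ is nondecreasing, and $\lambda_i\ge v_i$. If $i=0$ or the phase continues after day $i$, then $\Psi_i<\Psi_0+\zeta$, so
$$\sum_j(\ell_iy_j-\beta_j)_+\le\sum_j(B_{j,i}-B_{j,0})\le E_i-E_0\le k(r_0^2-r_i^2)+\zeta\le g(r_0-r_i)+\zeta\le v_i .$$
Hence $\ell_i\le\lambda_i$ for these $i$.

Now define
$$M_{j,i}=\max\{\beta_j,\lambda_iy_j\},\qquad \Theta_i=\sum_jy_j\ln\frac{M_{j,i}}{y_j}.$$
We have $\sum_j(M_{j,i}-\beta_j)=v_i$. In particular $M_{j,0}\le B_{j,0}+3\zeta$, so (6) gives $\Theta_0\le\ln k-d$. For $i\ge1$,
$$\Theta_i-\Theta_{i-1}\le\sum_jy_j\frac{M_{j,i}-M_{j,i-1}}{M_{j,i-1}}\le\frac{v_i-v_{i-1}}{\lambda_{i-1}}=\frac{ga_i\ell_{i-1}}{\lambda_{i-1}}\le ga_i .$$
Since $\Theta_i\ge\ln\lambda_i\ge\ln v_i$, we conclude that
$$v_i\le k\,e^{gs_i-d}.\tag{10}$$

Suppose some day has $gs_i\ge2k+1$, and take the first such day. By (5) and (7), $ga_i\le2k/c_{\min}\le\ln2$. Then (10) and $2k+1\le d$ give
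$$v_i\le2k\,e^{2k+1-d}=\frac{2k}{(d+2)^2}<\frac1{2k+1}.$$
Also $gr_0\ge1$, so (9) gives $r_i\ge r_0(1-v_i)$. Therefore
$$r_is_i>r_0\cdot\frac{2k}{2k+1}\cdot\frac{2k+1}{2kr_0}=1,$$
contradicting (8). So $s_i\le gs_i<3k$ throughout. By (7), the phase cannot reach day $I$.

**Step 4: the final peaks give too good a prior.** Apply Step 3 inductively. By (5), the first $\lfloor k/\zeta\rfloor+1$ phases would all fit in early days of their seasons, and each would raise $\Psi$ by at least $\zeta$. Since $\Psi<2k$, there are at most $\lfloor k/\zeta\rfloor$ phases.

The adversary therefore reaches, in every season, a moment when no plan on that season's pattern is exposed. Peaks only grow, so no plan on any single day pattern is exposed when it stops.

At that time, $\sum_j(B_j+3\zeta)\le Z+\frac12\le k$. Let $\pi$ be the distribution proportional to $(B_j+3\zeta)_j$. Then $\pi_j\ge(B_j+3\zeta)/k$, so the failure of (6) gives $\mathrm{KL}(y\,\|\,\pi)<d$ for every single-pattern profile $y$. These profiles form a compact set, so their maximum divergence from $\pi$ is less than $d$. This contradicts $d=D_{\rm loc}$. ∎

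*Proof of Theorem 4.1.* The upper bound follows from Theorem 3.1.

If the lower bound fails, there is a constant $0<\Lambda'<\Lambda(D_{\rm loc})$ such that, for infinitely many $n$, some algorithm is $\alpha_n$-competitive with $\alpha_n=\sqrt{\Lambda'\kappa/2}$. Put $\Phi_n=U/\alpha_n=\Theta(n^{-1/2})$, and define $n'$ as in Lemma 4.2. Consider any history ending on an early day.

If all later prices are $0$, Assumption 1 gives $\mathrm{OPT}\le\nu^\circ/(n-n')$. Hence (S1) holds with $Z_n=\alpha_n\nu^\circ/(n-n')$. If all later prices are $U$, the algorithm pays at least $Ur$. Hence (S2) holds.

But $2Z_n/\Phi_n\to\Lambda'$, contradicting Lemma 4.2. ∎

## 5 Learning-Augmented Algorithms for MC-OWT

Suppose the player also receives a feasible plan $\hat x$ as advice, with $\hat x_t$ available by slot $t$. An algorithm is *$(1+\epsilon)$-consistent* if its cost is always at most $(1+\epsilon)\mathrm{Cost}(\hat x)$. It is *$\gamma$-robust* if its cost is always at most $\gamma\,\mathrm{OPT}$.

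### 5.1 Lower Bound on the Consistency-Robustness Trade-off

**Theorem 5.1.** *Under Assumption 1, suppose $c^{(n)}$ admits a $(1+\epsilon_n)$-consistent, $\gamma_n$-robust algorithm, where $\gamma_n=o(\kappa)$. Then*
$$\liminf_{n\to\infty}\ 2(1+\epsilon_n)\gamma_n/\kappa\ge\Lambda(D_{\rm loc}).$$

*Proof.* With any fixed advice, the algorithm is $\gamma_n$-competitive. Thus $\gamma_n\to\infty$ by Theorem 4.1, and $\Phi_n=U/\gamma_n$ meets the hypotheses of Lemma 4.2.

Give the advice that spreads a plan attaining $\nu^\circ$ evenly over the last $n-n'$ days. On a continuation with zero prices, consistency gives (S1) with $Z_n=(1+\epsilon_n)\nu^\circ/(n-n')$. On a continuation with price $U$, robustness gives (S2). Apply Lemma 4.2. ∎

### 5.2 Augmenting PARS with Decision Advice

Fix $\pi$, $d$, and $\Gamma$ as in Section 3. For $4\le\epsilon\le\kappa$, set
$$\epsilon'=\epsilon-\sqrt\epsilon-1,\qquad Z=\epsilon'\delta,\qquad \sigma=U/\sqrt\epsilon,\qquad H=(Z+U+\sigma)/\epsilon .$$

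**Algorithm 2 (PARS-DA).**

1. Run steps 1 and 2 of PARS with this $\sigma$, $\Phi=2Z/\Gamma$, and $\eta=0$, producing $u$ and $r_\tau$.
2. In each slot $t\le\tau$, also buy $\tilde x_t=\hat x_t$ if the advice through slot $t$ costs at most $H$. Otherwise set $\tilde x_t=0$.
3. Buy the remainder $r'=(r_\tau-\sum_{t\le\tau}\tilde x_t)_+$ according to $f$.

Purchases beyond one unit may be dropped, which only lowers the cost.

**Theorem 5.2.** *On every tariff, PARS-DA is $(1+\epsilon)$-consistent and $\gamma$-robust with*
$$\gamma=\epsilon+1+\frac{1+\epsilon^{-1/2}}{\epsilon'}\cdot\frac{(\Gamma+2)\kappa}{2}.$$

*Proof.* Let $A=\mathrm{Cost}(\hat x)\ge\delta$. By Lemma 3.2 and subadditivity, the algorithm pays at most
$$Z+\min\{A,H\}+r'(U+\sigma).$$

*Consistency.* If $A\le H$, all advice through slot $\tau$ is followed, so (2) gives $r'\le A/\sigma$. The cost is then at most $(\epsilon'+1+\sqrt\epsilon+1)A=(1+\epsilon)A$. If $A>H$, the cost is at most $Z+H+U+\sigma=(1+\epsilon)H<(1+\epsilon)A$.

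*Robustness.* Lemma 3.3 gives $r'\le r_\tau\le\big(\Gamma/(2Z)+1/\sigma\big)\mathrm{OPT}$. Using $\mathrm{OPT}\ge\delta$, the ratio is at most
$$\epsilon'+\frac{\epsilon'}\epsilon+\sqrt\epsilon+1+\big(1+\epsilon^{-1/2}\big)\kappa\Big(\frac1\epsilon+\frac\Gamma{2\epsilon'}\Big)\le\gamma .\qquad∎$$

Under Assumption 1, let $\epsilon\to\infty$ with $\epsilon=o(\sqrt\kappa)$. The two theorems then place the optimal value of $2(1+\epsilon)\gamma/\kappa$ between $\Lambda(D_{\rm loc})-o(1)$ and $\Gamma(D)+2+o(1)$.

## 6 Case Study: Resets and Ratchets

In this section, each season is a billing month. We show that $D_{\rm loc}$ and $D$ agree, exactly or up to a constant, for two standard tariff designs. The proofs are in Appendix A.

**Monthly resets.** When all charges reset each month, capacities combine by Shannon's formula for a sum of channels.

**Proposition 6.1.** *Suppose each charge applies in only one season, and the $i$th day pattern by itself has capacity $D_i$. Then $D_{\rm loc}=D=\ln\sum_ie^{D_i}$.*

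If the months are identical, the calendar condition of Assumption 1 holds, since $N$ is additive over months. Theorem 4.1 is then tight for any time-of-use structure within a month. With $m$ months and one charge per month, $D=\ln m$.

**Ratchets.** Fix a fraction $\rho\in(0,1]$ and a look-back $w\in\{1,\dots,m\}$. Month $j$ is billed $C$ times the larger of two quantities: its own peak, and $\rho$ times the highest peak of the previous $w-1$ months. The calendar has one column per month, with $c^\circ_{jj}=C$, with $c^\circ_{jt}=\rho C$ for $j-w<t<j$, and with all other entries zero.

Here $\nu^\circ=C$ is attained in the last month. So for $L=0$, the parameter $\kappa=Un/C$ does not depend on $m$, $w$, or $\rho$.

**Proposition 6.2.** *Let $m_{\rm eff}=m/w-1+\sum_{i=1}^w1/i$. Then*
$$\ln m_{\rm eff}-\ln(3e/\rho^2)\le D_{\rm loc}\le D\le\ln m_{\rm eff}+\ln(1/\rho).$$

Theorem 4.1 now gives the following ratios, with $\rho$ fixed, $n\to\infty$, and then $m\to\infty$. PARS attains each of them with the explicit prior of Lemma 2.2.

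| Tariff over $m$ months | Capacity | Optimal competitive ratio |
|---|---|---|
| No ratchet | $\ln m$ | $(1+o(1))\sqrt{\frac\kappa2\ln m}$ |
| Ratchet with look-back $w$ | $\ln(m/w+\ln w)+O(1)$ | $(1+o(1))\sqrt{\frac\kappa2\ln(m/w+\ln w)}$ |
| Permanent ratchet ($w=m$) | $\ln\ln m+O(1)$ | $(1+o(1))\sqrt{\frac\kappa2\ln\ln m}$ |

Under a permanent ratchet, two months at comparable distances from the deadline trigger largely the same charges. The player therefore chooses among only about $\ln m$ distinct commitments.

## 7 Conclusion

For tariffs that repeat daily, reset over identical months, or contain ratchets, the difficulty of online procurement is governed by the capacity of the channel from purchase plans to charges. Reinvesting savings from a suitable prior attains the optimal leading term, and decision advice does not remove the dependence on capacity.

Several questions remain. Our lower bounds are asymptotic in the horizon and use Assumption 1. For general charges spanning several seasons, $D_{\rm loc}$ may be smaller than $D$, and we do not determine where between them the answer lies. We also leave open the additive $O(\log(D+2))$ gap, the trade-off for $\epsilon<4$, and the complexity of computing $D$.

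## A Proofs for the Case Study

*Proof of Proposition 6.1.* Let $W=\sum_ie^{D_i}$. Write a positive prior as $\pi=\sum_i\theta_i\pi^{(i)}$, where $\pi^{(i)}$ is a distribution on the charges of season $i$.

Some $i$ has $\theta_i\le e^{D_i}/W$, and some profile $y$ of that season has $\mathrm{KL}(y\,\|\,\pi^{(i)})\ge D_i$. Thus
$$\mathrm{KL}(y\,\|\,\pi)=\ln(1/\theta_i)+\mathrm{KL}(y\,\|\,\pi^{(i)})\ge\ln W,$$
which proves $D_{\rm loc}\ge\ln W$.

Conversely, take $\theta_i=e^{D_i}/W$ and choose each $\pi^{(i)}$ optimally. Every profile is a mixture $\sum_ia_iy^{(i)}$ of single-season profiles with disjoint supports. Its divergence from $\pi$ is
$$\sum_ia_i\Big(\ln\frac{a_i}{\theta_i}+\mathrm{KL}(y^{(i)}\,\|\,\pi^{(i)})\Big)\le\ln W .$$
Hence $D\le\ln W$. ∎

*Proof of Proposition 6.2.* A purchase in month $t$ affects the $h_t=\min\{w,m-t+1\}$ charges $t,\dots,t+h_t-1$. Note that $\sum_t1/h_t=m_{\rm eff}$.

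Let $q_t$ be the profile of such a purchase. Then $q_t(t)=1/W_t$, and $q_t(j)=\rho/W_t$ on the rest of its support, where $W_t=1+\rho(h_t-1)\in[\rho h_t,h_t]$. On the support we therefore have
$$\frac\rho{h_t}\le q_t(j)\le\frac1{\rho h_t},\qquad\text{and}\qquad q_t(j)\le\frac1{h_t}\ \text{ for } j>t.$$

*Upper bound.* Since $h_t\ge h_j$ for $t\le j$, we have $\omega_j\le1/(\rho h_j)$. Lemma 2.2 gives $D\le\ln(m_{\rm eff}/\rho)$.

*Lower bound.* Let $\mu_t=1/(m_{\rm eff}h_t)$ and $\bar q=\sum_t\mu_tq_t$. For $t\le j$, we have $h_t=\min\{w,h_j+j-t\}$. At most $w$ months affect charge $j$, so
$$\bar q(j)\le\frac1{\rho\,m_{\rm eff}}\Big(\frac w{w^2}+\sum_{i\ge h_j}\frac1{i^2}\Big)\le\frac3{\rho\,m_{\rm eff}\,h_j}.$$
Consequently,
$$\mathrm{KL}(q_t\,\|\,\bar q)\ge\ln\frac{\rho^2m_{\rm eff}}3-\sum_jq_t(j)\ln\frac{h_t}{h_j}.$$
Since $h_j\ge h_t-(j-t)$, the last sum is at most $\frac1{h_t}\sum_{i=1}^{h_t}\ln(h_t/i)\le1$.

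Finally, every positive prior $\pi$ satisfies
$$\max_t\mathrm{KL}(q_t\,\|\,\pi)\ge\sum_t\mu_t\mathrm{KL}(q_t\,\|\,\pi)=\sum_t\mu_t\mathrm{KL}(q_t\,\|\,\bar q)+\mathrm{KL}(\bar q\,\|\,\pi)\ge\ln\frac{\rho^2m_{\rm eff}}{3e}.$$
Each $q_t$ is a single-season profile, so this bounds $D_{\rm loc}$ from below. ∎
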